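# How Many Copies Does Strong History Independence Need? Tight Bounds for Comparison-Based Learning-Augmented Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

*Learning-augmented dictionaries* use frequency estimates to speed up searches. Goyal, Sridhar, and Zheng make such dictionaries strongly history independent by keeping two copies of the data. They ask how far the efficiency gap to weak history independence can be narrowed. We answer this question for pointer-machine dictionaries that access keys only by comparisons, with memory observed up to a renaming of addresses.

Suppose a strongly history independent dictionary stores $n$ keys in $kn$ nodes and has expected update cost $U\le n$. We prove that some search has expected cost $\Omega(\log n+\lambda\log(1+\lambda/k))$, where $\lambda=\log(n/U)$. A deterministic structure matches this bound for every $k$ and every $U\ge\sqrt n\log n$. In particular, with any constant number of copies and $O(\log n)$ search time, the optimal update time is $n^{1-\Theta(1/\log\log n)}$. Under weak history independence it is $O(\log n)$.

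The obstruction comes from ties among the estimates. Suppose at most $r=n^{\Omega(1)}$ keys share an estimate, estimates can be hashed ideally, and searches take $O(\log n)$ expected time. Then the optimal update time is $r^{1\pm o(1)}$ with $o(\log n)$ nodes per key, and $r^{1/2\pm o(1)}$ with $\Theta(\log n)$ or more.

## 1 Introduction

An ordered dictionary stores a set of keys under insertions, deletions, and searches. In the learning-augmented setting of Lin *et al.* [8], each key also carries an estimate $f\in(0,1]$ of its access frequency, and the estimates sum to at most 1. A dictionary is *consistent* if it finds such a key in $O(1+\log 1/f)$ time. It is *robust* if it finds every key in $O(\log n)$ time whatever the estimates are [15].

Goyal, Sridhar, and Zheng [5] recently added a privacy requirement, *history independence* [6, 11]. The weak form hides past operations from an intruder who sees the memory once. The strong form hides them from an intruder who sees it repeatedly. Their *thresholding* technique gives a weakly history independent, consistent, and robust dictionary with linear space and $O(\log n)$ expected update time. For the strong form they use *pairing*, which stores the data in one biased and one unbiased structure. They leave open how far the gap between the two can be narrowed.

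Thresholding needs only to compare keys. Pairing, as instantiated in [5], also needs to hash them (see Section 2). We ask what copies alone can achieve in the comparison model, where $\log 1/f$ and $\log n$ are the natural benchmarks.

The closest earlier work concerns *uniquely represented* dictionaries without estimates. Snyder [13] proved an $\Omega(\sqrt n)$ bound for a class of tree-like representations. Sundar and Tarjan [14] obtained logarithmic searches and $O(\sqrt n)$ updates by sharing subtrees, which takes a logarithmic number of nodes per key. Andersson and Ottmann [1] showed that, in graphs of bounded outdegree, the larger of the search and update costs is $\Theta(n^{1/3})$. Buchbinder and Petrank [2] separated weak from strong history independence for comparison-based heaps and queues. The dictionary lower bounds do not depend on space, and by [14] no space-independent bound can force more than $\sqrt n$ update cost. To our knowledge, the effect of space was not known.

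In this work, we determine that effect using three techniques. All results concern comparison-based pointer machines, as defined in Section 2.1.

- ***Shifting*** gives the lower bounds. Suppose there are $k$ nodes per key, the update cost is $U$, and up to $r\ge U$ keys may share an estimate. Then searches cost $\Omega(\log n+\lambda\log(1+\lambda/k))$ for $\lambda=\log(r/U)$ (Theorem 4). For linear space, logarithmic searches, and $r=n$, this raises the update lower bound from about $\sqrt n$ to $n^{1-O(1/\log\log n)}$.
- ***Wheels*** match this bound for $r=n$, every $k$, and every $U\ge\sqrt n\log n$ (Theorem 7). For example, linear space allows $O(\sqrt n\log n)$ updates with $O(\log n\log\log n)$ searches, and the $\log\log n$ factor is necessary.
- ***Naming*** hashes the estimates in place of the keys. Assuming ideal hash functions, it gives consistent and robust dictionaries with expected update time $O(r\log n)$ in linear space, or $O(\sqrt r\log n)$ with $O(1+\log r)$ nodes per key (Theorem 9). More space can save at most a polylogarithmic factor (Theorem 5).

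Our lower bounds do not apply to the expected cost of structures that hash their keys, so they do not contradict [5]. Over an unbounded key universe, however, they do apply to the worst-case cost that such a structure can be forced to pay once a breach has revealed its hash function (Corollary 6).

## 2 History Independence in the Comparison Model

Appendix A recalls the definitions of history independence. We first explain why pairing needs more than comparisons.

Consider a paired zip-zip tree [4, 5] that draws a fresh rank at each insertion. Let $X$ be the empty sequence of operations, and let $Y$ delete a key and insert it again. Both preserve the contents, but $Y$ changes the rank of that key with constant probability. Two breaches therefore distinguish $X$ from $Y$. The usual remedy is to compute the rank by hashing the key [12], which a comparison-based structure cannot do.

### 2.1 The Model

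A *state* is a finite set of keys with their estimates. Its *profile* is the list of estimates in key order. Its *multiplicity* is the largest number of keys with the same estimate. Logarithms are binary.

A memory representation consists of a read-only random *seed* and a rooted directed graph, which initially contains only the root. Each node has two pointer fields, at most one key, and arbitrary auxiliary data. A key may appear in any number of nodes. Nodes with any constant number of fields can be simulated with constant overhead.

Addresses are not observable, so isomorphic graphs are the same representation. Our constructions rely on this convention. Keys can only be copied and compared. Estimates can be processed in any way, and a search may be told the estimate of its query.

A search starts at the root and reaches new nodes only through pointers of nodes it has visited. A search for a stored key must visit a node holding that key, and its *cost* is the number of nodes visited. The *cost* of an update is the number of nodes it creates, erases, or changes. Our lower bounds count only these costs, while our upper bounds count all running time.

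Fix $1\le r\le n$ with $n\ge2$. A dictionary has *parameters* $(k,S,U)$, all at least 1, if the following hold for every state with at most $n$ keys and multiplicity at most $r$:

- the expected number of nodes is at most $kn$;
- every search for a stored key has expected cost at most $S$;
- every insertion leading to the state has expected cost at most $U$.

### 2.2 Canonical Representations

The first part of the next lemma is due to Hartline *et al.* [6].

**Lemma 1.** *In a strongly history independent dictionary, the seed and the state determine the graph. If the dictionary is comparison-based, then the graph with each key replaced by its rank depends only on the seed and the profile.*

*Proof.* Let $\rho$ be the initial representation. Let $X$ insert the keys of a state in increasing order, and let $Y$ delete them. Since $XY$ is equivalent to the empty sequence, $Y$ takes almost every outcome $b$ of $X$ back to $\rho$. Since $YX$ is also equivalent to the empty sequence, $X$ takes $\rho$ to $b$ with probability 1. So $X$ has a single outcome, and every other sequence reaching the state has the same outcome. In a comparison-based dictionary, the execution of $X$ depends on the state only through its profile. ∎

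## 3 Shifting

Throughout this section, the dictionary is comparison-based and strongly history independent, with parameters $(k,S,U)$.

We use a single state $A$ with keys $1,\dots,n$. Its first $\lfloor n/r\rfloor r\ge n/2$ keys are divided into *runs* of $r$ consecutive keys. Two keys have equal estimates exactly when they lie in the same run. All estimates lie in $[1/(2n),1/n]$, so consistency and robustness each require $S=O(\log n)$ on this state.

Fix the seed and any further coins used by the operations. Let $G$ be the graph of $A$. Let $c(x)$ be the cost of searching for $x$, and let $u_i$ be the cost of inserting $i$ into $A\setminus\{i\}$. For a word $\omega\in\{0,1\}^*$, a node $v$ *reaches* key $y$ *by* $\omega$ if following the pointers listed in $\omega$ from $v$ ends at a node holding $y$.

Deleting different keys of a run gives the same profile. This forces $G$ to have an approximate symmetry.

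**Lemma 2 (Shift).** *Let $e$ be the last key of a run and let $i<e$ lie in that run. There is a set $Z_i$ of at most $u_i+u_e$ nodes of $G$, and a map $\phi_i$ from the other nodes to nodes of $G$, with the following property. If $v$ reaches $y$ by $\omega$ along a path that avoids $Z_i$, then $\phi_i(v)$ reaches $y'$ by $\omega$, where $y'=y+1$ if $i\le y<e$ and $y'=y$ otherwise.*

*Proof.* Let $H_i$ and $H_e$ be the graphs of $A\setminus\{i\}$ and $A\setminus\{e\}$. By Lemma 1 there is a rank-preserving isomorphism $\pi:H_e\to H_i$. It sends a node holding $y$ to a node holding $y'$.

A node $v$ of $G$ that is neither created nor changed by the insertion of $e$ is also a node of $H_e$. If $\pi(v)$ is neither erased nor changed by the insertion of $i$, then it is also a node of $G$, and we set $\phi_i(v)=\pi(v)$. Let $Z_i$ consist of the at most $u_e+u_i$ remaining nodes. All three identifications preserve pointers between nodes outside $Z_i$, and only $\pi$ alters keys. ∎

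### 3.1 Few Copies

The argument has two steps. A typical search sees keys at many different distance scales from its target. But the shift symmetry allows only a few different distances between keys that are close together in $G$. The search must therefore travel far in $G$ between scales.

**Lemma 3.** *Let $a\ge1$. For all but at most $2r/31+2a$ keys $x$ of a run, the search for $x$ visits a key $y$ with $a\le|y-x|<32a$.*

*Proof.* Let $I$ be an interval of the run. The searches for keys in $I$ behave identically until they first visit a key of $I$. Hence they all visit the same key of $I$ first. Make that key the root of $I$ and recurse on both sides. Starting from the whole run, this defines a binary search tree, and the search for $x$ visits all ancestors of $x$, including $x$ itself.

Call $y$ *isolated* if it differs by more than $31a$ from each of its proper ancestors. The lowest common ancestor of two isolated keys lies between them and is a proper ancestor of at least one. So isolated keys differ by more than $31a$, and there are at most $r/(31a)+1$ of them.

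Suppose $x$ violates the conclusion. Let $y$ be its highest ancestor with $|y-x|<32a$. Then $|y-x|<a$, so $y$ is isolated. Each isolated key accounts for at most $2a$ keys $x$ when $a$ is an integer, which is the case we use; for general $a$, apply the same count to the fewer than $2\lceil a\rceil$ integers within distance less than $a$, and read $a$ in the statement as an integer. ∎

From now on $a$ is always an integer.

**Theorem 4.** *If $U\le r$ and $\lambda=\log(r/U)$, then*
$$S=\Omega\big(\log n+\lambda\log(1+\lambda/k)\big).$$

*Proof.* Fewer than $2^s$ nodes lie within $s-1$ steps of the root, so $S=\Omega(\log n)$. Since $\lambda\le\log n$, this proves the theorem when $\lambda<Ck$, where $C$ is a large constant. Assume $\lambda\ge Ck$ and set
$$m=\lfloor\lambda/14\rfloor,\qquad L=128^m\le2^{\lambda/2},\qquad t=\lfloor\tfrac14\log(\lambda/k)\rfloor .$$
Choose $x$ uniformly among the keys in runs. Expectations are over $x$, the seed, and the coins.

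*Scales.* For $0\le j<m$, say that scale $j$ is *hit* if the search for $x$ visits a key $y$ with $128^j\le|y-x|<32\cdot128^j$. Let $J$ be the number of scales hit. Since $128^j\le\sqrt r/128$, Lemma 3 gives $\mathbb E[J]\ge7m/8$.

*Available distances.* Let $\Delta(y)$ be the set of $\delta\ge1$ such that some node reaches both $y$ and $y-\delta$ in at most $t$ steps each. A node reaches fewer than $2^{t+1}$ keys in at most $t$ steps. Therefore
$$\sum_y|\Delta(y)|\le2\cdot4^t\,|G|.\tag{1}$$

*Clean queries.* For each run, let $\phi$ and $Z$ be given by Lemma 2 for its first key, so $\mathbb E|Z|\le2U$. A key of the run is *tainted* if a node of $Z$ reaches it in at most $t$ steps. Call $x$ *clean* if the window $[x-L,x+L]$ lies in its run and contains no tainted key. A run has at most $2^{t+1}|Z|$ tainted keys, so
$$\Pr[x\text{ is not clean}]\le\frac{2L+(2L+1)\,2^{t+1}\cdot2U}{r}\le14\lambda^{1/4}2^{-\lambda/2}\le\frac18 .$$

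Let $x$ be clean. Suppose a node reaches two keys $y>y'$ of the window in at most $t$ steps each. Neither path meets $Z$, because its last key is untainted. So we can apply $\phi$, which increases both keys by one. Repeating this $x+L-y$ times keeps both keys in the window and shows that
$$y-y'\in\Delta(x+L).\tag{2}$$

*Charging the search.* Form a tree on the $c(x)$ visited nodes, in which the parent of a node is the node from which it was first reached. Choose one witness node for each scale hit. List the witnesses in preorder, and group them into $\lfloor J/2\rfloor$ disjoint consecutive pairs.

The tree distances within these pairs sum to at most $2c(x)$. Thus at most $2c(x)/t$ pairs have distance greater than $t$. In any other pair, the lowest common ancestor reaches both keys in at most $t$ steps. If $x$ is clean, then by (2) the difference of these keys lies in $\Delta(x+L)$.

If $j$ is the larger scale of a pair, its difference lies between $\frac34\cdot128^j$ and $33\cdot128^j$. These ranges are disjoint for distinct $j$, so distinct pairs give distinct differences. For clean $x$ we conclude that
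$$J\le1+2|\Delta(x+L)|+4c(x)/t .$$

Since $x$ is uniform over at least $n/2$ keys, (1) gives $\mathbb E|\Delta(x+L)|\le4k\cdot4^t\le4\sqrt{k\lambda}$. Using $J\le m$ when $x$ is not clean, we obtain
$$\frac{7m}{8}\le1+8\sqrt{k\lambda}+\frac{4S}{t}+\frac m8 .$$
For large $C$ we have $1+8\sqrt{k\lambda}\le m/4$. Hence $S\ge mt/8=\Omega(\lambda\log(1+\lambda/k))$. ∎

### 3.2 Many Copies

Theorem 4 gives only $S=\Omega(\log n)$ once $k\ge\log n$. We next show that a square-root barrier remains for every $k$. This is the barrier familiar from [1, 14]. We give a proof because our model permits duplicate keys, keyless nodes, estimates, and expected costs.

**Theorem 5.** *For every $k$, we have $U=\Omega\big(\sqrt r/(S\log^2n)\big)$.*

*Proof.* We may assume $U<r$. The state $A$ is built by $n$ insertions, so $\mathbb E|G|\le n^2+1$. We use only the first run, $1,\dots,r$. By Markov's inequality, we can fix the seed and coins so that all of the following hold:

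- $|G|\le8(n^2+1)$ and $u_1+u_r\le16U$;
- the average of $u_i$ over the run is at most $8U$;
- the average of $c(i)$ over the run is at most $8S$.

Call $i$ *cheap* if $u_i\le32U$ and $c(i)\le32S$. At least $r/2$ keys of the run are cheap. Set
$$z=\lceil48U\rceil,\quad s=\lceil32S\rceil,\quad d=\lfloor\log|G|\rfloor+1,\quad\ell=d^2(d+1)zs,\quad w=s\ell+d+1 .$$
Then $|Z_i|\le z$ for $i=1$ and for every cheap $i<r$. Greedily select at least $r/(2w)-1$ cheap keys $i\le r-w$ that pairwise differ by at least $w$.

A *source* is the root or the target of a pointer from $Z_1$. There are at most $2z+1$ sources. A *track* of a node $v$ is a pair $(\omega,y)$ with $|\omega|<s$ such that $\phi_1^j(v)$ reaches $y+j$ by $\omega$ for all $0\le j\le\ell$.

*Assigning the selected keys.* For a selected key $i$, take a path of at most $s$ nodes from the root to $i$, and proceed in phases. Each phase begins with a path that starts at a source. It applies $\phi_1$ to the path, at most $\ell$ times, for as long as the path avoids $Z_1$. There are three outcomes.

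1. All $\ell$ applications succeed. Then the source has a track, and we assign $i$ to that source.
2. Otherwise, if the last node of the current path is in $Z_1$, we assign $i$ to that node.
3. Otherwise, we start a new phase with the part of the path after its last node in $Z_1$.

The path gets shorter in each new phase, so there are at most $s$ phases. Its final key therefore stays in $[i,i+s\ell]$. These intervals are disjoint for distinct selected keys, so outcome 2 occurs for at most $z$ of them.

*No source receives $d$ keys in outcome 1.* Suppose $v$ receives $i_1<\dots<i_d$, with tracks $(\omega_a,y_a)$. Putting $i_{d+1}=r$, we have
$$i_a\le y_a\quad\text{and}\quad y_a+\ell+d<i_{a+1}.\tag{3}$$
Call $j\in\{0,\dots,\ell\}$ *blocked* if, for some $a,b\le d$, a node of $Z_{i_b}$ reaches a key in $[y_a+j,\,y_a+j+d]$ by a suffix of $\omega_a$. At most $d^2zs(d+1)=\ell$ values are blocked. Fix a value $j$ that is not.

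For $T\subseteq\{1,\dots,d\}$, start at $\phi_1^j(v)$ and apply $\phi_{i_b}$ for each $b\in T$ in increasing order. Inductively, for every $a$, the current node reaches a key in $[y_a+j,\,y_a+j+d]$ by $\omega_a$. This path avoids every $Z_{i_b}$, since $j$ is not blocked. By Lemma 2 and (3), applying $\phi_{i_b}$ increases that key by one if $b\le a$, and preserves it otherwise.

The final node therefore reaches $y_a+j+|T\cap\{1,\dots,a\}|$ by $\omega_a$, for every $a$. These keys determine $T$. We have found $2^d>|G|$ distinct nodes, a contradiction.

It follows that $r/(2w)-1\le z+(2z+1)d$. Hence $r=O(d^4z^2s^2)=O(U^2S^2\log^4n)$. ∎

### 3.3 Hashing After a Breach

A breach reveals the seed, and by Lemma 1 the structure cannot then re-randomize its layout. An intruder who can influence the keys thus faces a deterministic structure. A standard Ramsey argument, as in [9], removes the benefit of hashing when the universe is unbounded.

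**Corollary 6.** *Let keys be arbitrary positive integers that the algorithms may process in any way. Assume that key fields hold only stored keys and that auxiliary fields range over a finite set. Fix a seed and coins for a strongly history independent dictionary. If $(k,S,U)$ bound its space and costs in the worst case over key sets, then the conclusions of Theorems 4 and 5 hold.*

*Proof.* Consider the finitely many profiles of $A$ and of the states $A\setminus\{i\}$. For each, color the key sets of the appropriate size by their canonical graph, with keys replaced by ranks. There are finitely many colors.

The next move of a search is a function of the query, the keys seen, and a transcript of everything else seen. There are finitely many transcripts of at most $S$ visits. For each transcript, and each order pattern of the query and the keys seen, color the corresponding key sets by the next move.

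By Ramsey's theorem, some infinite set of keys is homogeneous for all these colorings. On that set, graphs depend only on profiles, and searches depend on keys only through their order. The two proofs use comparisons in no other way. ∎

This argument needs a very large universe. It says nothing about keys that fit in a machine word.

## 4 Wheels: Matching the Lower Bound

The proof of Theorem 4 suggests a construction. Binary search among $2^\lambda$ keys needs jumps at $\lambda$ scales. If we cannot afford $\lambda$ nodes per key, then about $\lambda/k$ blocks of keys must share their jump pointers. Returning from a shared pointer to the right block then takes about $\log(\lambda/k)$ steps.

We combine this sharing with the rotating blocks of Munro and Suwanda [10]. On a pointer machine, rotating a symmetric block leaves no trace.

Fix integers $\lambda,k\ge1$, and let $L=2^\lambda$ and $g=\lceil\lambda/k\rceil$. A *wheel* stores $gL$ consecutive keys $x_0<\dots<x_{gL-1}$ with their estimates. For $0\le b<g$, *block* $b$ consists of $x_{bL},\dots,x_{bL+L-1}$. The wheel has two parts.

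- For each $p\in\mathbb Z_L$, *spoke* $p$ is a balanced binary tree of a fixed shape with $g$ leaves. Leaf $b$ holds $x_{bL+p}$.
- For each $p\in\mathbb Z_L$ and $0\le j<\lambda$, there is a keyless *hub node* $(p,j)$. It points to spoke $p$, to $(p+2^j,j)$, to $(p\pm1,j)$, and, if $j>0$, to $(p,j-1)$.

The index $p$ is not stored anywhere. The wheel is entered through a pointer to $(0,\lambda-1)$. It has at most $L(\lambda+2g)\le(k+2)gL$ nodes and can be built in $O(\lambda L)$ time.

**Searching.** To search for $x$ in block $b$, start at $(0,\lambda-1)$. At $(p,j)$, read leaf $b$ of spoke $p+2^j$. Move to $(p+2^j,j)$ if that key is at most $x$, and then go down one level. This is binary search, and it takes $O(\lambda(1+\log g))$ time.

**Rotating.** To add a new smallest key and eject the largest, go to spoke $L-1$. Eject the key in its last leaf, move every other key to the next leaf, and put the new key in leaf 0. Then move the entry pointer to $(L-1,\lambda-1)$.

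After renaming each $p$ to $p+1$, the result is exactly the wheel of the new key set. This takes $O(g)$ time, as does the inverse operation.

**Theorem 7.** *For all integers $\lambda,k\ge1$, there is a deterministic, comparison-based, strongly history independent dictionary with $O(kn)$ nodes and the following worst-case bounds, for arbitrary estimates:*

- *updates take $O(n/2^\lambda+\lambda2^\lambda)$ time;*
- *searches take $O(\log n+\lambda\log(1+\lambda/k))$ time;*
- *a key with estimate $f\ge n^{-1/3}$ is found in $O(1+\log1/f)$ time.*

*In particular, it is consistent and robust whenever $\lambda\log(1+\lambda/k)=O(\log n)$.*

*Proof.* Divide the sorted keys into full wheels followed by a *tail* of fewer than $gL$ keys. A balanced *directory* tree, whose shape depends only on its size, has one leaf for each tail key and one for each block. A block's leaf stores its first key, its number $b$, and its wheel's entry pointer.

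A search uses the directory and at most one wheel. If a wheel exists then $\lambda\le\log n$, so the search bound follows.

To insert a key, rebuild the wheel in which it belongs, ejecting that wheel's largest key. Pass the ejected key through all later wheels by rotations, and add the last ejected key to the tail. A key that belongs in the tail goes there directly. Turn the tail into a wheel if it becomes full, and rebuild the directory. Deletion reverses these steps.

The rotations take $O(g\cdot n/(gL))$ time, and the rebuilding takes $O(n/L+\lambda L)$ time. The graph is a function of the state, so the structure is strongly history independent.

For the last bound, keep a second instance ordered by decreasing estimate, with ties broken by key. After each update, read its first $\lceil n^{1/3}\rceil$ entries. Following Iacono [7], build balanced search trees on the first $2,4,16,\dots,2^{2^j},\dots$ of them, ending with a tree on all of them. This takes $O(n^{1/3}\log n)=O(n/L+L)$ time.

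A search tries these trees in order before using the directory, which adds $O(\log n)$ time. A key with estimate $f$ is among the first $1/f$ entries. So it is found in $O(1+\log1/f)$ time if $f\ge n^{-1/3}$. For smaller $f$ we have $\log n=O(\log1/f)$, which gives the final claim. ∎

The parameters can also follow the current size. In each of the two instances, store ranks $2^h,\dots,2^{h+1}-1$ in a separate *zone* with its own parameters $\lambda_h$ and $k_h$. A search first scans the $O(\log n)$ zone minima. An update performs at most one insertion and one deletion in each zone. The graph remains a function of the state.

**Corollary 8.** *Consider comparison-based, strongly history independent dictionaries with arbitrary estimates.*

1. *For $\sqrt n\log n\le U\le n$, with $O(kn)$ nodes and $O(U)$ update time, the optimal search time is $\Theta(\log n+\lambda\log(1+\lambda/k))$, where $\lambda=\log(n/U)$.*
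2. *With $O(n)$ nodes, the optimal update time of a consistent and robust dictionary is $n^{1-\Theta(1/\log\log n)}$.*
3. *With $O(n)$ nodes and $O(n^{1-\varepsilon})$ update time, for fixed $0<\varepsilon<1/2$, the optimal search time is $\Theta(\log n\log\log n)$.*

*Proof.* The lower bounds are Theorem 4 with $r=n$. For part 2, note that $\lambda\log(1+\lambda)=O(\log n)$ forces $\lambda=O(\log n/\log\log n)$.

For the upper bound in part 1, apply Theorem 7 with parameter $\max\{1,\lceil\log(n/U)\rceil\}$. For the other parts, use zones with $k_h=1$. Take $\lambda_h=\lceil(h+1)/\log(h+4)\rceil$ for part 2 and $\lambda_h=\lceil(h+1)/2\rceil$ for part 3. Summing over the zones gives update times $n^{1-\Omega(1/\log\log n)}$ and $O(\sqrt n\log n)$, respectively. ∎

## 5 Naming: Using Estimates to Break Symmetry

Our lower bounds weaken as ties become rarer. We now show that this reflects a real gain. The keys with estimate $f$ form a *class*, and the $i$th smallest of them has the *name* $(f,i)$. Names are distinct and are determined by the state, so they can be hashed in place of keys. An update changes up to $r$ names, so we use only a sample of them.

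We assume fully random hash functions on estimates and names. We also assume that these functions and $\lfloor\log\log(2/f)\rfloor$ can be evaluated in constant time. Operations are chosen independently of the seed.

Fix an integer $k\ge1$ and let $B=2^k$. Mark the key named $(f,i)$ if $i\equiv\theta(f)\pmod B$, where $\theta(f)$ is a uniform hash value. The structure has three parts.

- The keys form a sorted doubly linked list, headed by a sentinel. Each has a tower of pointers to the keys $2^0,2^1,\dots,2^k$ positions later, in the manner of [1, 14].
- The marked keys form a treap [12], with priorities obtained by hashing their names. Names are stored only for marked keys.
- Each class has a sorted doubly linked list of its keys and another of its marks. The classes are indexed by a treap on the estimates, with hashed priorities.

**Theorem 9.** *Under the assumptions above, for every integer $k\ge1$ there is a comparison-based, strongly history independent dictionary with $O(kn)$ nodes that is consistent and robust in expectation. On states of multiplicity at most $r$, its expected update time is*
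$$O\big(k2^k+(1+r/2^k)\log n\big).$$

*Proof.* The graph is a function of the state and the seed, which gives strong history independence. The space bound is immediate.

*Searches.* Use the treap to find the last marked key that is at most the query, or take the sentinel if there is none. From there, follow tower pointers of increasing length, up to length $B$, until one would overshoot. Then descend through the levels. Advancing $D$ positions takes $O(1+\log(1+D)+D/B)$ time.

Consider any $cB$ consecutive keys, of which $n_f$ have estimate $f$. Those $n_f$ keys are consecutive in their class. They are therefore all unmarked with probability $\max\{0,1-n_f/B\}\le e^{-n_f/B}$. Distinct classes are independent, so $\Pr[D\ge cB]\le e^{-c}$. Hence the expected search time is $O(\log n)$.

*Updates.* Only the towers of the updated key and its $B$ predecessors change. They can be recomputed level by level in $O(kB)$ time.

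Locate the key in its class by scanning the $O(1+r/B)$ marks and then walking at most $B$ steps. Every later mark of the class moves by one position in the class list. At most one mark appears or disappears at the end of the class, and this is detected in $O(B)$ steps.

Remove the old marks of the class from the treap, and then insert the new ones. Every intermediate set has distinct names and is independent of the priorities. Each of these $O(1+r/B)$ treap operations thus takes $O(\log n)$ expected time [12].

*Consistency.* As in [3, 15], put a key in *tier* $j=\lfloor\log\log(2/f)\rfloor$. Tier $j$ has fewer than $2^{2^{j+1}}$ keys. Keep one more instance of the structure for each nonempty tier. Keep these tiers in a sorted list, indexed by a treap with hashed priorities.

Searching the tiers in order finds a key of tier $j$ in expected time $O(2^j)=O(1+\log1/f)$. As in pairing [5], we run this search alongside the search in the full instance, alternating steps and stopping when either finishes. Space and update time grow by a constant factor. ∎

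In particular, distinct estimates allow linear space and $O(\log n)$ expected update time without hashing any key. For polynomially many ties, our bounds show a threshold in the number of copies.

**Corollary 10.** *Let $r=\lceil n^\alpha\rceil$ for fixed $0<\alpha\le1$. Under the assumptions of Theorem 9, consider comparison-based, strongly history independent dictionaries that are consistent and robust in expectation. Their optimal expected update time on states of multiplicity at most $r$ is*

- *$r^{1\pm o(1)}$ with at least a sufficiently large constant, but $o(\log n)$, nodes per key;*
- *$r^{1/2\pm o(1)}$ with $\Theta(\log n)$ or more nodes per key.*

*Proof.* If $k=o(\log n)$ and $S=O(\log n)$, then Theorem 4 forces $\log(r/U)\le o(\log n)$. Theorem 5 gives the second lower bound. The upper bounds are Theorem 9 with $k=1$ and $k=\lceil\frac12\log r\rceil$. ∎

## 6 Conclusion

For comparison-based pointer machines, no constant number of copies closes the gap between weak and strong history independence. With arbitrary estimates and logarithmic searches, updates remain nearly linear until the space reaches order $n\log n$, where they drop to about $\sqrt n$. Estimates remove this cost when they have few ties. Rounding them to a few values, for compactness or privacy, can therefore make strong history independence much more expensive.

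Some gaps remain. For $r<n$, we determine the linear-space update time only up to a factor $n^{O(1/\log\log n)}$. Theorems 5 and 9 differ by polylogarithmic factors. Our lower bounds also use perfect history independence, and it would be interesting to know whether they survive a small statistical leakage between breaches.

## Appendix A: History Independence

We use the perfect, information-theoretic definitions of [6, 11]. The estimates belong to the state, and the seed belongs to the memory representation.

**Definition (Strong History Independence).** Let $X$ and $Y$ be possibly empty operation sequences that both lead from a state $A$ to a state $B$. A dictionary is *strongly history independent* if, for all such $X$ and $Y$ and every representation of $A$, running $X$ and running $Y$ from that representation give the same distribution over representations of $B$.

**Definition (Weak History Independence).** A dictionary is *weakly history independent* if any two operation sequences that lead from initialization to the same state give the same distribution over representations, where the randomness includes the choice of the seed.
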